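# Likelihood cross-validation for circular local likelihood of degree at least two: a logarithmic worst-case barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** We study local likelihood density estimators on the torus when a common concentration is chosen by likelihood cross-validation. We consider sin-polynomials of every degree $p\ge2$ and the two closed-form estimators of Di Marzio et al. (2018). With von Mises weights, a bounded number of isolated observations can force the selected concentration down to $O(\log n)$. Over densities whose square root is $\beta$-Hölder, $0<\beta\le1$, and which may vanish, the worst-case squared Hellinger risk is therefore at least of order $(\log n)^{-\beta}$. For the closed forms this order is exact under mild limits on the search range, although a deterministic concentration gives a polynomial rate. We also exhibit a fixed infinitely differentiable density at which the error exceeds every negative power of $n$, even with Hall's thick-tailed weight.

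**Keywords** Circular data · Density estimation · Hellinger loss · Non-negative polynomials · Oversmoothing · von Mises density

**Mathematics Subject Classification** 62G07 · 62G20 · 62H11

## 1 Introduction

Angular data often leave much of their sample space almost empty. The dihedral angles of a protein, for instance, gather in a few regions of the torus, with occasional observations far from all of them. A rule for choosing the smoothing degree has to tolerate such observations.

Local likelihood density estimation was developed by Loader (1996) and Hjort and Jones (1996); see Strähl et al. (2018) for multivariate expansions. Di Marzio et al. (2018) brought it to the torus by modelling the log-density with polynomials in sines, and derived two closed-form estimators. Their pointwise rates improve with the degree, provided that the concentration grows as a suitable power of $n$. They select it by likelihood cross-validation, but do not analyse the selected value.

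For kernel estimators on the line, this selector is known to be sensitive to tails. With a compactly supported kernel the bandwidth must exceed every nearest-neighbour distance, which can cause inconsistency (Schuster and Gregory 1981). Chow et al. (1983) obtained consistency for bounded densities of compact support. Hall (1987) described how the tails of the kernel and of the density interact, and recommended a thick-tailed kernel. Hall et al. (1987) treated spherical data, and Wu (2019) proposed a robust criterion. This literature suggests that a positive weight on a compact space is fairly safe. Indeed, for the von Mises kernel estimator with concentration $\kappa$, an isolated observation lowers the criterion by only $O(\kappa)$.

Here we show that from degree two onwards the cost can be $e^{c\kappa}$. The fit collapses onto the few nearest observations, and the point left out receives a doubly exponentially small density. A constraint like that of Schuster and Gregory thus returns, although the weight is everywhere positive. Local polynomial regression is also known to be unstable in sparse regions (Seifert and Gasser 1996). To our knowledge, however, no worst-case rate has been given for cross-validated local likelihood of degree two or higher.

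Section 2 defines the estimators and Sect. 3 bounds the selected concentration. Section 4 gives lower bounds on the error and, for the closed forms, a matching upper bound. Section 5 discusses the scope of the results.

## 2 The model

Let $\Theta_1,\dots,\Theta_n$ be a random sample, with empirical distribution $F_n$, from a density $f$ on the torus $[-\pi,\pi)^d$. Write $|t|$ for the distance from $t$ to the origin and $S(t)=(\sin t^{(1)},\dots,\sin t^{(d)})$. For $\kappa\ge1$ set $h=\kappa^{-1/2}$. The weight $K=K_\kappa$ is one of the probability densities

$$K(t)\propto\exp\Big(\kappa\sum_j\cos t^{(j)}\Big),\qquad K(t)\propto\exp\big\{-\tfrac12\log^2(1+|t|/h)\big\}.$$

We call these the *von Mises weight* and *Hall's weight*. The second is a radial version of the kernel of Hall (1987).

Fix an estimation point $\theta$, and regard $s=S(x-\theta)$ and $u=s/h$ as functions of $x$. For a function $Y$ of $x$, put

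$$\mu(Y)=\int Y K(x-\theta)\,dF_n(x),\qquad \nu(Y)=\int Y K(x-\theta)\,dx,\qquad M=\mu(1),\qquad\langle Y\rangle=\mu(Y)/M.$$

Let $\Pi_p$ be the polynomials of degree at most $p$ in $d$ variables, with the supremum norm $\|\cdot\|$ on $[-1,1]^d$. The estimator $\mathcal P_p$ is $\hat f_\kappa(\theta)=e^{P(0)}$, where $P\in\Pi_p$ maximizes

$$\mu(P(s))-\nu(e^{P(s)}).$$

Set $m_j=\langle u_j\rangle$, $v_j=\langle(u_j-m_j)^2\rangle$ and $z_j=m_j/\sqrt{v_j}$. On the density scale, the closed forms $L_0$ and $Q_0$ of Di Marzio et al. (2018, Sect. 4.2) are, respectively,

$$\hat f_\kappa=M e^{-\sum_jz_j^2/2},\qquad \hat f_\kappa=M e^{-\sum_jz_j^2/2}\Big(\frac1d\sum_j\frac1{v_j}\Big)^{1/2}.\tag{1}$$

For $d=1$, $Q_0$ is their closed-form quadratic fit. We have inserted the factor $1/d$, without which $Q_0$ estimates $\sqrt d f$. It cancels on normalization and plays no role in Theorems 1 and 2.

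The final estimate is $\tilde f_\kappa=\hat f_\kappa/\int\hat f_\kappa$. With the subscript $-i$ indicating removal of $\Theta_i$, the two criteria in Sect. 3.2 of that paper are

$$\mathrm{CV}(\kappa)=\sum_i\log\tilde f_{\kappa,-i}(\Theta_i),\qquad \mathrm{CV}(\kappa)=\sum_i\log\hat f_{\kappa,-i}(\Theta_i)-n\Big(\int\hat f_\kappa-1\Big).\tag{2}$$

Throughout, $\hat\kappa$ maximizes either criterion over an interval $[1,\bar\kappa_n]$. If a fit is undefined, any density may be reported.

Our loss is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For $0<\beta\le1$ and $L\ge1$, let $\mathcal F_\beta(L)$ consist of the densities with

$$|\sqrt{f(x)}-\sqrt{f(y)}|\le L|x-y|^\beta.$$

Every twice continuously differentiable density belongs to some $\mathcal F_1(L)$. Positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $d,p,\beta,L$, and never on $n,\kappa,\theta$. All statements are for sufficiently large $n$.

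## 3 Smoothing degree selection

A single sparse region limits the concentration, however much information the rest of the sample holds.

**Theorem 1** *Consider $\mathcal P_p$ with $p\ge2$, $L_0$ or $Q_0$, and any $\bar\kappa_n$. Fix $b\in(0,1]$, and assume that $f$, which may depend on $n$, satisfies*

(a) *$f\ge b$ on some cube of side $b$;*

(b) *$\inf_Bf\ge b\sup_Bf$ and $N=n\int_Bf\ge1$ for some cube $B$ of side $\ell\in[1/n,1]$.*

*Then, with the von Mises weight,*

$$\Pr\big(\hat\kappa\le C\ell^{-2}N^{2/d}\log n\big)\ge1-C/N.$$

*With Hall's weight the same holds with $n^\varepsilon$ in place of $\log n$, for every fixed $\varepsilon>0$. The constants depend only on $d,p,b,\varepsilon$.*

*Proof* See the Appendix. □

**Corollary 1** *For these estimators with the von Mises weight, let $f$ be fixed with $f(\theta)\asymp|\theta-\theta_0|^k$ near some $\theta_0$, where $k>0$. Then $\hat\kappa=O_P(n^{2/(k+d)}\log n)$.*

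*Proof* Take $B=\theta_0+[\ell,2\ell]^d$ with $\ell=(N_0/n)^{1/(k+d)}$. Then $N\asymp N_0$, and $N_0$ can be any large constant. □

*Remark 1* For $p=2,3$, the optimal order of $\kappa$ given by Di Marzio et al. (2018, Remark 2) is $n^{2/(8+d)}$. One zero of order $k>8$ makes $\hat\kappa$ smaller by a power of $n$. On the circle this already happens for $f\propto(1+\cos\theta)^5$.

*Remark 2* The proof uses only $\mathrm{CV}(\hat\kappa)\ge\mathrm{CV}(1)$. It therefore covers any grid containing 1, and any ascent algorithm started there.

## 4 Accuracy

### 4.1 Lower bounds

**Theorem 2** *Consider $\mathcal P_p$ with $p\ge2$, $L_0$ or $Q_0$, and any $\bar\kappa_n$.*

(i) *With the von Mises weight, for $0<\beta\le1$ and $L\ge1$,*

$$\sup_{f\in\mathcal F_\beta(L)}\mathrm E H^2(f,\tilde f_{\hat\kappa})\ge c(\log n)^{-\beta}.$$

(ii) *Let $f$ be the infinitely differentiable density*

$$f(\theta)\propto\cos^2(\theta^{(1)}/2)\exp\{-1/\sin^2(\theta^{(1)}/2)\}.$$

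*With the von Mises weight, $H^2(f,\tilde f_{\hat\kappa})\ge(\log n)^{-8}$ with probability tending to one. With Hall's weight, for every $\varepsilon>0$, $H^2(f,\tilde f_{\hat\kappa})\ge n^{-\varepsilon}$ with probability tending to one.*

*Proof* See the Appendix. □

Since $\int|f-g|\ge H^2$ and $\int(f-g)^2\ge(2\pi)^{-d}H^4$, polynomial rates are also excluded for integrated absolute and squared error.

### 4.2 Exact rate for the closed forms

**Theorem 3** *Consider $L_0$ or $Q_0$, as in (1), with the von Mises weight. Let $0<\beta\le1$, $L\ge1$ and $\log n\le\bar\kappa_n\le(n/\log^2n)^{2/d}$. Then*

(i) *for every deterministic $\kappa\in[1,(n/\log^2n)^{2/d}]$,*

$$\sup_{f\in\mathcal F_\beta(L)}\mathrm EH^2(f,\tilde f_\kappa)\le C\Big(\kappa^{-\beta}+\frac{\kappa^{d/2}\log n}{n}\Big);$$

(ii) *for the cross-validated concentration,*

$$\sup_{f\in\mathcal F_\beta(L)}\mathrm EH^2(f,\tilde f_{\hat\kappa})\asymp(\log n)^{-\beta}.$$

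*Proof* See the Appendix. □

*Remark 3* The choice $\kappa=(n/\log n)^{2/(2\beta+d)}$ in (i) gives the rate $(\log n/n)^{2\beta/(2\beta+d)}$, so the loss in (ii) is due to the selector. The polynomial rate can also be reached without knowing $\beta$. For even $n$ and $J$ candidate estimators, Birgé et al. (2015, Theorem 1 and Sect. 2.5) select one by robust tests and average its two half-sample estimates. The resulting risk is at most a constant times the sum of the best half-sample risk and $\log(2eJ)/n$. It suffices to apply this to dyadic values of $\kappa$.

## 5 Discussion

When the density may vanish, neither a higher degree nor Hall's weight secures a polynomial rate under likelihood cross-validation. For the closed forms, changing the selector does.

In Table 4 of Di Marzio et al. (2018), the cross-validated $L_0$ and $Q_0$ estimates of protein angle densities have markedly lower peaks than the kernel estimates. For one amino acid the maxima are 1.70 and 2.71, against 3.96. This is the pattern that Theorem 1 suggests, although we have not reanalysed those data.

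Our results do not imply poor asymptotic behaviour at a fixed density bounded away from zero. We have not treated $\mathcal P_1$, or separate concentrations for the coordinates. For the exact fits $\mathcal P_p$ we have proved only lower bounds, and their worst case could be slower still.

## Appendix

Both weights are maximal at zero, and $\log K$ is $C\kappa$-Lipschitz. In particular, $e^{-C\kappa}\le K\le e^{C\kappa}$. Moreover, for every fixed $r>0$,

$$K(t)\ge c_rh^{-d}\ \text{ if }|t|\le rh,\qquad K(t)\le C_rh^{-d}(1+|t|/h)^{-r}.\tag{3}$$

For the closed forms we set $p=2$. We use the Bernstein, Hoeffding and Efron–Stein inequalities in their standard forms (Boucheron et al. 2013).

### Preliminary lemmas

**Lemma 1** *Under (a), there is an event $\Omega$ of probability at least $1-C/n$ on which the following hold. First,*

$$\int|P(S(x-\theta))|\,dF(x)\ge c\|P\|\quad\text{for all }\theta\text{ and }P\in\Pi_p,\tag{4}$$

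*where $F$ is $F_n$, any $F_{n,-i}$, or the population distribution. Second, with $\xi=h^{-d}\log n/n$,*

$$|\mu(P(u))-\nu(fP(u))|\le C\|P\|\big(\sqrt{\xi\nu(f)}+\xi\big)\tag{5}$$

*for all $\theta$, $\kappa\in[1,n^2]$ and $P\in\Pi_{\max(p,6)}$.*

*Proof* The function $P(S(\cdot-\theta))^2$ is a trigonometric polynomial of degree at most $2p$, with maximum $\|P\|^2$. By (a) and equivalence of norms, its population mean is at least $c\|P\|^2$. Outside an event of probability $C/n$, the finitely many relevant empirical Fourier coefficients are within any fixed distance of their means. Deleting an observation changes them by $O(1/n)$. The bound thus holds for each $F$, and $P^2\le\|P\||P|$ gives (4).

For a monomial $u^\alpha$, (3) shows that $K(\Theta_i-\theta)u^\alpha$ is bounded by $Ch^{-d}$ and has second moment at most $Ch^{-d}\nu(f)$. Bernstein's inequality gives (5) on any grid of polynomially many pairs $(\theta,\kappa)$. The summands are $n^C$-Lipschitz in $(\theta,\kappa)$, so a sufficiently fine grid suffices. □

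**Lemma 2** *On $\Omega$, each full-sample or leave-one-out fit at $\theta$ has an associated $q\in\Pi_p$, non-negative on $[-1,1]^d$, such that*

$$|\log\hat f_\kappa(\theta)+q(0)|\le C\kappa,\qquad\langle q(s)\rangle\le C\kappa,\qquad\|q\|\le e^{C\kappa}.\tag{6}$$

*If $q$ belongs to the fit $\hat f_{\kappa,-i}(\Theta_i)$, for any one $i$, then both criteria satisfy*

$$\mathrm{CV}(\kappa)-\mathrm{CV}(1)\le Cn^2\kappa-q(0).\tag{7}$$

*Proof* For $\mathcal P_p$, write $P$ as a constant minus $q$, where $q$ has minimum zero on the cube. Maximizing over the constant shows that $q$ minimizes

$$\Psi(q)=\langle q(s)\rangle+\log\nu(e^{-q(s)}),$$

and that $\hat f_\kappa(\theta)=Me^{-q(0)}/\nu(e^{-q(s)})$. The function $q\circ S$ vanishes somewhere and is $C\|q\|$-Lipschitz. Together with (4), this gives

$$-C\kappa-d\log(1+\|q\|)\le\log\nu(e^{-q(s)})\le0,\qquad\langle q(s)\rangle\ge e^{-C\kappa}\|q\|.$$

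Hence a minimizer exists, and it is unique by strict convexity modulo constants. From $\Psi(q)\le\Psi(0)=0$ we get

$$e^{-C\kappa}\|q\|\le\langle q(s)\rangle\le C\kappa+d\log(1+\|q\|).$$

This bounds $\|q\|$. The rest of (6) follows, since $|\log M|\le C\kappa$.

For the closed forms, take $q(s)=\sum_j(s_j/h-m_j)^2/(2v_j)$. Then $\langle q(s)\rangle=d/2$, and (4) gives $e^{-C\kappa}\le v_j\le\kappa$. So (6) holds again.

Next, let $\theta$ lie within $e^{-C'\kappa}$ of an observation used in the fit, with $C'$ large. That observation has mass at least $1/(2n)$ in $\langle\cdot\rangle$, so $q(s)\le Cn\kappa$ there. The bound on $\|q\|$ then gives $q(0)\le Cn\kappa$. Consequently every fit has integral at least $e^{-Cn\kappa}$. Substituting this and (6) into (2) gives $\mathrm{CV}(\kappa)\le Cn^2\kappa-q(0)$. Finally, (6) with $\kappa=1$ gives $\mathrm{CV}(1)\ge-Cn$. □

The next lemma provides configurations onto which a fit can collapse, but only by abandoning the origin.

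**Lemma 3** *For $p\ge2$ there are $J\ge1$, $\delta_0>0$ and a non-empty open set $U$ of configurations $(y_1,\dots,y_J)$ in $\mathbb R^d$, with $c<|y_k|<1$, such that for each configuration in $U$:*

(i) *some non-zero $Q\in\Pi_p$, non-negative on $\mathbb R^d$, vanishes at every $y_k$;*

(ii) *every $Q\in\Pi_p$ that is non-negative on $[-1/\delta_0,1/\delta_0]^d$ satisfies $Q(0)+\sum_kQ(y_k)\ge c\|Q\|$.*

*Proof* Let $A_k$ be the set of $k$-tuples of points at which some non-zero, globally non-negative member of $\Pi_p$ vanishes. Since $p\ge2$, $A_1=\mathbb R^d$. For $k=\dim\Pi_p$, the interpolation determinant vanishes on $A_k$, which therefore has empty interior. So for some $J\ge1$, $A_J$ has interior points and $A_{J+1}$ has none. Choose

$$(y_0,y_1,\dots,y_J)\notin A_{J+1}\quad\text{with}\quad(y_1,\dots,y_J)\in\operatorname{int}A_J.$$

Necessarily $y_k\ne y_0$ for $k\ge1$. By translation and dilation we may take $y_0=0$ and $|y_k|<1$.

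Property (i) holds near this configuration. Suppose that (ii) fails for every neighbourhood and every choice of constants. Then there are polynomials $Q_l$ of norm one, non-negative on $[-l,l]^d$, whose sums in (ii) tend to zero along configurations converging to ours. A subsequential limit is non-zero, globally non-negative and zero at $y_0,\dots,y_J$. This is a contradiction. □

### Proof of Theorem 1

For $\mathcal P_p$, take $J,U,\delta_0$ from Lemma 3. For the closed forms, take $J=\delta_0=1$, and let $U$ be a small neighbourhood of a point of the open unit ball with no zero coordinate.

*Step 1: an isolated cluster occurs.* Divide $B$ into $\lceil N^{1/d}\rceil^d$ equal cubes, and call their side $4\rho$. Thus $\rho\asymp\ell N^{-1/d}$ and $\rho\ge cn^{-2}$. Put $\delta=\eta\rho$, with a constant $\eta\le\min(\delta_0,1/2)$ to be chosen.

Call a subcube *good* if it contains exactly $J+1$ observations, which can be labelled $X_0,\dots,X_J$ so that $X_0$ lies in the concentric cube of side $2\rho$ and

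$$S(X_k-X_0)=\delta y_k,\qquad(y_1,\dots,y_J)\in U.$$

In that case $c\delta\le|X_k-X_0|\le2\delta$ for $k\ge1$, and all other observations are at distance at least $\rho$ from $X_0$.

By (b), each subcube has probability of order $1/n$, and the conditional density on it is comparable to the uniform one. It is therefore good with probability at least $c\eta^{Jd}$. Resampling one observation changes the number of good subcubes by at most two, and does so with probability at most $2N/n$. By the Efron–Stein inequality, this number has variance at most $4N$. Its mean is at least $c\eta^{Jd}N$, so for fixed $\eta$ a good subcube exists with probability at least $1-C/N$. We work on this event and on $\Omega$.

*Step 2: the fit collapses.* Consider the fit at $\theta=X_0$ with $X_0$ deleted, and its polynomial $q$. In $\langle\cdot\rangle$, let $\omega$ be the smallest mass of $X_1,\dots,X_J$, and let $\zeta$ be the total mass of the remaining observations. With $a=1/(d+2p)$, we claim that

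$$\|q\|\ge c\zeta^{-a}-\kappa,\qquad q(0)+\sum_kq(\delta y_k)\ge c\delta^p\|q\|.\tag{8}$$

For the closed forms, $\|q\|\asymp\sum_j(h^2v_j)^{-1}$ and $h^2v_j\le4\zeta$. Also,

$$q(0)+q(\delta y_1)\ge\sum_j\frac{(\delta y_1^{(j)})^2}{4h^2v_j}.$$

Both parts of (8) follow.

For $\mathcal P_p$, the second part is Lemma 3(ii) applied to $q(\delta\,\cdot)$. For the first, Lemma 3(i) supplies a non-negative $Q$ with $\|Q\|=1$ that vanishes at each $\delta y_k$. The likelihood equations give

$$\zeta\ge\langle Q(s)\rangle=\int Q(S(t))g(t)\,dt,$$

where $g$ is the probability density proportional to $Ke^{-q\circ S}$. Partition the torus into cubes of side $r\asymp(\kappa+\|q\|)^{-1}$, with $r\le1$. On each cube, $g$ varies by a bounded factor. Each cube also has a subcube on which $S$ is injective, and whose image contains a cube of side $cr^2$. The Jacobian of $S$ is at most one in absolute value, so equivalence of polynomial norms shows that $Q\circ S$ has integral at least $cr^{2d+2p}$ over the cube. Its average there is thus at least $cr^{d+2p}$. Hence $\zeta\ge cr^{d+2p}$, which proves (8).

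By (6), $\sum_kq(\delta y_k)\le C\kappa/\omega$. Combining this with (7) and (8),

$$\mathrm{CV}(\kappa)-\mathrm{CV}(1)\le Cn^2\kappa/\omega-c\delta^p\zeta^{-a}.\tag{9}$$

*Step 3: comparison of the weights.* Put $T=\kappa\rho^2$, so that $\kappa\le Cn^4T$. The von Mises weight satisfies $e^{-\kappa|t|^2/2}\le K(t)/K(0)\le e^{-\kappa|t|^2/5}$. Therefore

$$\omega\ge n^{-1}e^{-2\eta^2T},\qquad\zeta\le ne^{-T/5+2\eta^2T}.$$

Choose $\eta$ with $2\eta^2\le a/20$. The right side of (9) is then at most

$$Cn^7Te^{aT/20}-cn^{-2p-1}e^{aT/10},$$

which is negative for all $T\ge C\log n$. Hence $\hat\kappa\le C\rho^{-2}\log n$.

For Hall's weight and fixed $r,r'>0$, the ratio of the values of $K$ at distances $r\rho$ and $r'\rho$ is $T^{\frac12\log(r'/r)+o(1)}$ as $T\to\infty$. For large $T$ this gives

$$\omega\ge n^{-1}T^{-C},\qquad\zeta\le nT^{1+\frac12\log(2\eta)},$$

with $C$ independent of $\eta$. If $T\ge n^\varepsilon$, each power of $n$ arising in (9) is bounded by a power of $T$ that does not depend on $\eta$. For small enough $\eta$, the right side of (9) is therefore negative for all $T\ge n^\varepsilon$. □

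### Proof of Theorem 2

We first show that a fit cannot follow a zero of $f$ on a scale much finer than $h$.

**Lemma 4** *For each $A$ there is $\eta_0>0$ with the following property. On $\Omega$, if $\kappa\le n^2$, $\nu(f^2)\le A\nu(f)^2$ and $\xi\le\eta_0\nu(f)$, then $\hat f_\kappa(\theta)\asymp\nu(f)$, with constants depending on $A$.*

*Proof* We have $\nu(\mathbf 1\{|P(u)|\le t\})\to0$ as $t\to0$, uniformly over $\kappa\ge1$ and $P\in\Pi_p$ with $\|P\|=1$. To see this, take any sequence, and pass to a subsequence along which $P$ and $h$ converge. In the variable $(x-\theta)/h$, $P(u)$ converges pointwise to a function that is non-zero almost everywhere. Dominated convergence applies by (3).

Put $g=f/\nu(f)$. The Cauchy–Schwarz inequality now gives $\nu(g\mathbf 1\{|P(u)|\le t\})\le1/2$ for a fixed small $t$. Hence

$$\nu(g|P(u)|)\ge c\|P\|\quad\text{for all }P\in\Pi_p.\tag{10}$$

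All our estimators are homogeneous of degree one in $\mu$, so we may replace $\mu$ by $\mu'=\mu/\nu(f)$. By (5),

$$|\mu'(P(u))-\nu(gP(u))|\le C\sqrt{\eta_0}\|P\|.$$

For the closed forms and small $\eta_0$, this yields $\mu'(1)\asymp1$ and $\mu'(u_j^2)\le C$. With (10) it also yields $v_j\ge c$, which proves the assertion.

For $\mathcal P_p$, express the maximizer as $P(u)$. Comparison with the zero polynomial gives $\mu'(P(u))-\nu(e^{P(u)})\ge-1$. Pointwise,

$$gP=-g|P|+2gP_+\le-g|P|+2g^2+e^P.$$

Thus $(c-C\sqrt{\eta_0})\|P\|\le1+2A$, and $|P(0)|\le C$. □

Put $\Delta=\pi-|\theta^{(1)}|$. Both examples below satisfy (a) and

$$f\le C(\Delta^2+1/n)\ \text{ everywhere},\qquad f\ge c\Delta^2\ \text{ for }\theta^{(1)}\in[\pi-1,\pi).$$

Work on $\Omega$ and let $\kappa\le n^{1/(d+2)}$, so that $\xi=o(h^2)$.

On the strip $\theta^{(1)}\in[\pi-1,\pi-\frac12]$ we have $f\asymp1$ and, by Lemma 4, $\hat f_\kappa\le C$. If $\int\hat f_\kappa$ exceeds a large constant, then $\tilde f_\kappa\le f/4$ there. Consequently,

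$$\text{either }H^2(f,\tilde f_\kappa)\ge c,\quad\text{or }\tilde f_\kappa\ge c\hat f_\kappa\text{ everywhere}.\tag{11}$$

Where $\Delta\le h$, (3) gives $\nu(f)\ge ch^2$ and $\nu(f^2)\le Ch^4$. Lemma 4 then gives $\hat f_\kappa\ge ch^2$. In the second case of (11), $f\le\tilde f_\kappa/4$ on a strip $\Delta\le c'h$. In both cases, therefore,

$$H^2(f,\tilde f_\kappa)\ge ch^3.\tag{12}$$

*Part (ii).* For small $t$, let $B$ have side $t^3$ and first coordinate in $[t,t+t^3]$. There $|\nabla\log f|\le Ct^{-3}$, so $f$ varies by a bounded factor. Choose $t$ so that $N=(\log n)^{d/2}$. Then $t\asymp(\log n)^{-1/2}$. With probability tending to one, Theorem 1 gives $\hat\kappa\le C\log^5n$ for the von Mises weight, and $\hat\kappa\le Cn^\varepsilon\log^4n$ for Hall's weight. Since $\varepsilon$ is arbitrarily small, (12) proves both assertions.

*Part (i).* For an even integer $1/w$, define

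$$g(x)=\begin{cases}0,&-\pi\le x<-\pi/2,\\ w^\beta|\sin(x/w)|,&-\pi/2\le x<0,\\ \sin x,&0\le x<\pi,\end{cases}\qquad f(\theta)\propto g(\theta^{(1)})^2+N_0/n.$$

The function $g$ is $\beta$-Hölder with constant one, and the normalizing integral exceeds one. So $f\in\mathcal F_\beta(1)$.

Apply Theorem 1 to a unit cube on which $g=0$, with $N_0$ a large constant. With probability at least $1/2$, $\Omega$ holds and $\hat\kappa\le A\log n$, where $A$ does not depend on $w$. Take $1/w$ to be the smallest even integer above $\sqrt{A\log n}$. The selected $h$ is then at least $w$.

If $h\ge w^{2\beta/3}$, (12) gives $H^2\ge cw^{2\beta}$. Otherwise, for $\theta^{(1)}\in[-1,-\frac12]$, (3) gives

$$\nu(f)\ge cw^{2\beta},\qquad\nu(f^2)\le C(w^{4\beta}+h^6)\le Cw^{4\beta}.$$

By Lemma 4, $\hat f_\kappa\ge cw^{2\beta}$ on this strip. In the second case of (11), $f\le\tilde f_\kappa/4$ wherever $|\sin(\theta^{(1)}/w)|\le c'$, which is a fixed fraction of the strip. So again $H^2\ge cw^{2\beta}$. Since $w^2\asymp1/\log n$, part (i) follows. □

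### Proof of Theorem 3

Members of $\mathcal F_\beta(L)$ are uniformly bounded and satisfy (a) with a common $b$. Since $H^2\le2$ for densities, we may discard events of probability $O(1/n)$, and we work on $\Omega$.

Let $f_\kappa$ be the fit (1) with the population distribution in place of $F_n$. Put $\tau=\kappa^{-\beta}+\xi$. The Hölder condition gives

$$|f(\theta+t)-f(\theta)|\le2L\sqrt{f(\theta)}\,|t|^\beta+L^2|t|^{2\beta}.$$

By (3) and (5), both the empirical and the population versions of $\mu$ satisfy

$$|\mu(P(u))-f(\theta)\nu(P(u))|\le C\|P\|\big(\sqrt{f(\theta)\tau}+\tau\big),\qquad P\in\Pi_6.\tag{13}$$

Steps 1 and 2 apply to both versions, simultaneously for all $\kappa\le(n/\log^2n)^{2/d}$. Let $E=\{f<A\tau\}$, with $A$ a large constant.

*Step 1: outside $E$.* We have $\nu(u_j)=0$. In terms of modified Bessel functions, $\nu(u_j^2)=I_1(\kappa)/I_0(\kappa)$, which is bounded away from zero and equals $1+O(1/\kappa)$. Also $1/\kappa\le C\sqrt{\tau/f}$. Substituting (13) into (1) therefore gives

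$$|\log(\hat f_\kappa/f)|\le C\sqrt{\tau/f}\quad\text{outside }E.\tag{14}$$

*Step 2: the mass on $E$.* We show that

$$\int_E\hat f_\kappa\le C\tau.\tag{15}$$

By (13), $M\le C_1\tau$ on $E$ for some $C_1\ge1$. This settles $L_0$.

For $Q_0$, fix $j$ and drop it from $u_j,m_j,v_j,z_j$. Put $\phi(z)=e^{-z^2/2}$ and $G=v^{-1/2}\phi(z)$. By (1), it suffices to bound the integral of $MG$ over $\{M\le C_1\tau\}$.

We begin with the crude bound $\int G\le C\kappa^2$. Note that

$$G\le C(v+m^2)^{-1/2}\le C\langle\sin^2(x^{(j)}-\theta^{(j)})\rangle^{-1/2}.$$

Fix the other coordinates, and divide the range of $\theta^{(j)}$ into $O(\kappa)$ arcs of length at most $1/\kappa$. On each arc, the masses in $\langle\cdot\rangle$ vary by a bounded factor. If we freeze them, the mean squared sine takes the form

$$a_0+(1-2a_0)\sin^2(\theta^{(j)}-t_0),$$

with $e^{-C\kappa}\le a_0\le1/2$ by (4). Its inverse square root has integral at most $C\kappa$, which proves the crude bound. That bound settles the case of bounded $\kappa$. It also shows that $\{M\le\kappa^{-3}\}$ contributes at most $C/\kappa\le C\tau$.

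Now let $\kappa$ be large and $M\ge\kappa^{-3}/2$. Put $\chi=1-\cos(x^{(j)}-\theta^{(j)})$. Points with $|x-\theta|^2>C\kappa^{-1}\log\kappa$ have total mass $O(\kappa^{-2})$ in $\langle\cdot\rangle$. Hence $\langle\chi^2\rangle^{1/2}\le C\kappa^{-1}\log\kappa$.

Write $\partial=h\,\partial/\partial\theta^{(j)}$. From $\partial K(x-\theta)=uK(x-\theta)$ and $\partial u=\chi-1$ we obtain

$$\partial M=mM,\qquad\partial m=v-1+\langle\chi\rangle,\qquad\partial v=\langle(u-m)^3\rangle+2\langle(u-m)\chi\rangle.$$

If $\Phi$ is a bounded primitive of $\phi$, it follows that

$$G=-\partial\Phi(z)+\sqrt v\,\phi(z)+G\Big\{\langle\chi\rangle-\frac{z\langle(u-m)\chi\rangle}{\sqrt v}\Big\}-\frac{z\phi(z)\langle(u-m)^3\rangle}{2v}.$$

The third term is at most $C(1+|z|)G\kappa^{-1}\log\kappa$. This is at most $G/4$ if $|z|\le\kappa^{2/3}$. Otherwise it is at most one, because $v\ge e^{-C\kappa}$.

By Hölder's inequality, $\langle|u-m|^3\rangle\le v^{3/4}\langle(u-m)^6\rangle^{1/4}$. The last term is thus at most $G/4+C\langle(u-m)^6\rangle^{1/2}$. Altogether,

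$$G\le-2\,\partial\Phi(z)+C\langle1+u^6\rangle.$$

Choose a 2-Lipschitz function $\psi$ with $0\le\psi(M)\le M$, equal to $M$ on $[\kappa^{-3},C_1\tau]$ and zero outside $[\kappa^{-3}/2,2C_1\tau]$. Multiplying by $\psi(M)$ and integrating by parts on the torus gives

$$\int\psi(M)G\le C\int_{\{M\le2C_1\tau\}}\big\{|m|M+\mu(1+u^6)\big\}.$$

On this last set, (13) with $P=1$ gives $f\le C\tau$. A second use of (13) bounds the integrand by $C\tau$. This proves (15).

Together, (14) and (15) give $H^2(f,\hat f_\kappa)\le C\tau$. By the triangle inequality, $H(f,g/\int g)\le2H(f,g)$ for any positive integrable $g$. Hence, on $\Omega$,

$$H^2(f,\tilde f_\kappa)\le C\tau\quad\text{for all }\kappa\in[1,(n/\log^2n)^{2/d}].\tag{16}$$

This proves part (i).

*Step 3: the population criterion.* Let $D(f,g)=\int\{f\log(f/g)-f+g\}$, and recall that $D\ge H^2$. We show that

$$D(f,f_\kappa)\le C\tau.\tag{17}$$

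By (14) and (15), only $\int_Ef\log(f/f_\kappa)$ remains to be bounded. On $E$, both $f/M$ and $v_1$ are at most $C\tau/M$. So (1) and $\log y\le y$ give

$$\log(f/f_\kappa)\le C\tau/M+\tfrac12\sum_jz_j^2.$$

Partition the torus into cubes $B$ of side between $h/2$ and $h$. Let $\pi_B=\int_Bf$, and ignore cubes with $\pi_B=0$. On $B$ we have $M\ge ch^{-d}\pi_B$, so that $\int f/M\le C$. This is a standard covering argument; compare Devroye and Wagner (1980).

To bound $z_j^2$, let $\mathrm E_B$ be expectation under $f$ conditioned on $B$. Let $\bar x$ and $\sigma^2>0$ be the corresponding mean and variance of $x^{(j)}$. For $\theta\in B$, put $V=\mathrm E_B(u_j-m_j)^2$. Since the sine is bi-Lipschitz on $[-1,1]$, and by (3),

$$\frac{c\sigma^2}{h^2}\le V\le\frac{Ch^dMv_j}{\pi_B},\qquad m_j^2\le2V+2\,\frac{\sigma^2+(\theta^{(j)}-\bar x)^2}{h^2}.$$

Therefore

$$z_j^2\le\frac{Ch^dM}{\pi_B}\Big\{1+\frac{(\theta^{(j)}-\bar x)^2}{\sigma^2}\Big\}.$$

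Since $M\le C_1\tau$ on $E$, we get $\int_{E\cap B}fz_j^2\le C\tau h^d$. Summing over the cubes proves (17).

*Step 4: the selected concentration.* By (4), $M$ and $v_j$ are at least $e^{-C\kappa}$ for every mixture of the empirical, leave-one-out and population distributions. Along such mixtures, the logarithm of (1) has derivatives bounded by $e^{C\kappa}$ with respect to the moments $\mu(1),\mu(u_j),\mu(u_j^2)$. Likewise, $\log f_\kappa$ and its derivative in $\kappa$ are bounded by $e^{C\kappa}$.

Choose $\kappa_1=c_1\log n$, with $c_1\le1$ so small that $e^{C\kappa_1}\le n^{1/8}$. Deleting an observation changes the moments by $O(h^{-d}/n)$. So (5) shows that, uniformly in $\theta$, $i$ and $\kappa\le\kappa_1$,

$$\log\hat f_\kappa=\log f_\kappa+O(n^{-1/4}),\qquad\log\hat f_{\kappa,-i}=\log f_\kappa+O(n^{-1/4}).\tag{18}$$

Apply Hoeffding's inequality to $n^{-1}\sum_i\log f_\kappa(\Theta_i)$ on a grid of mesh $1/n$ in $\kappa$, and note that $\int f_\kappa\le C$ by (14) and (15). Outside an event of probability $O(1/n)$, uniformly in $\kappa\le\kappa_1$,

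$$n^{-1}\mathrm{CV}(\kappa)=\int f\log f-D(f,g_\kappa)+O(n^{-1/4}).$$

Here $g_\kappa=f_\kappa/\int f_\kappa$ for the first criterion in (2), and $g_\kappa=f_\kappa$ for the second. In both cases $D(f,g_\kappa)\le D(f,f_\kappa)$, since $\log y\le y-1$.

If $\hat\kappa\le\kappa_1$, then $\mathrm{CV}(\hat\kappa)\ge\mathrm{CV}(\kappa_1)$ and (17) give

$$H^2(f,g_{\hat\kappa})\le D(f,g_{\hat\kappa})\le C(\log n)^{-\beta}.$$

By (18) and normalization, the same bound holds for $\tilde f_{\hat\kappa}$. If $\hat\kappa>\kappa_1$, it follows from (16), because $\xi\le1/\log n$. This proves the upper bound in (ii). The lower bound is Theorem 2(i). □

## References

Birgé L, Magalhães N, Massart P (2015) A new V-fold type procedure based on robust tests. arXiv:1506.04692

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford

Chow YS, Geman S, Wu LD (1983) Consistent cross-validated density estimation. Ann Stat 11:25–38

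Devroye LP, Wagner TJ (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. Ann Stat 8:231–239

Di Marzio M, Fensore S, Panzera A, Taylor CC (2018) Circular local likelihood. TEST 27:921–945

Hall P (1987) On Kullback–Leibler loss and density estimation. Ann Stat 15:1491–1519

Hall P, Watson GS, Cabrera J (1987) Kernel density estimation with spherical data. Biometrika 74:751–762

Hjort NL, Jones MC (1996) Locally parametric nonparametric density estimation. Ann Stat 24:1619–1647

Loader CR (1996) Local likelihood density estimation. Ann Stat 24:1602–1618

Schuster EF, Gregory GG (1981) On the nonconsistency of maximum likelihood nonparametric density estimators. In: Eddy WF (ed) Computer science and statistics: proceedings of the 13th symposium on the interface. Springer, New York, pp 295–298

Seifert B, Gasser T (1996) Finite-sample variance of local polynomials: analysis and solutions. J Am Stat Assoc 91:267–275

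Strähl C, Ziegel JF, Dümbgen L (2018) Local estimation of a multivariate density and its derivatives. arXiv:1812.09322

Wu X (2019) Robust likelihood cross-validation for kernel density estimation. J Bus Econ Stat 37:761–770
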